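# A SHARP ENTROPY THRESHOLD FOR ESTIMATING A FAINT CYCLIC POISSON INTENSITY WITH UNKNOWN PERIOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A Poisson process with intensity $w\lambda$ is observed once, on $[0,n]$. The exposure $w\le 1$ is known, positive and nonincreasing. The function $\lambda$ is nonconstant, locally integrable and cyclic, with unknown period and shape. Let $\kappa=\limsup(\log n)^{-1}\int_0^n w$, and let $D$ be the relative entropy per unit time of $\lambda$ with respect to its mean. If $\kappa D>1$, a single nearest neighbor estimator with a data-driven period converges almost surely and in $L_2$ at every continuity point of $\lambda$. If $D<\infty$ and $\kappa D<1$, neither the period nor the intensity at a point can be estimated consistently, even when the shape is known up to translation. If $\int_0^n w=\kappa\log n+O(1)$ and $\kappa D=1$, consistent estimation over the strictly positive intensities of Hölder exponent $\beta$ is possible exactly when $\beta\ge 1/2$. The threshold $\kappa D=1$ also holds for constant exposures of total mass asymptotic to $\kappa\log n$, $0<\kappa<\infty$.

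AMS 2020 subject classifications: 62G05, 62G20, 60G55, 60G30.

Key words and phrases: cyclic Poisson process, unknown period, nearest neighbor estimator, $L_2$-convergence, relative entropy, phase transition, multiplicative chaos.

## 1. INTRODUCTION

Let $\lambda\ge0$ be a locally integrable cyclic function on $\mathbf R$ which is not almost everywhere constant, and let $\tau$ be its least period, modulo null sets. We write

$$\lambda(t)=\theta\,p(t/\tau),\qquad \int_0^1p(x)\,dx=1, \tag{1}$$

and call the 1-periodic function $p$ the *shape*. None of $\tau,\theta,p$ is known.

The data are the points in $[0,n]$ of one realization of a Poisson process $X$ on $[0,\infty)$ with intensity $w(t)\lambda(t)$. The *exposure* $w:[0,\infty)\to(0,1]$ is known and nonincreasing, and $W(t)=\int_0^tw$. The classical cyclic model has $w\equiv1$. The choice $w(t)=1/(1+t)$ is Omori's law for the decay of aftershock activity [17].

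Our object is the value $\lambda(s)$ at a given point. Let $\|x\|$ be the distance from $x$ to $\mathbf Z$. For a trial period $T$ and a window $[0,u]$, let $R(T,u,k)$ be the $k$-th smallest of the numbers $\|(t-s)/T\|$, $t\in X\cap[0,u]$, or $\infty$ if there are fewer than $k$ points. Put

$$\hat\lambda(s;T,u,k)=\frac{k}{2W(u)\,R(T,u,k)}. \tag{2}$$

For $w\equiv1$ and $u=n$ this is the nearest neighbor estimator of Mangku [13]. He establishes its $L_2$-consistency assuming that a period estimator is supplied which satisfies $n|\hat\tau_n-\tau|=O(\delta_nk_n/n)$ almost surely, with $\delta_n\downarrow0$.

We ask when the data themselves can supply the period. If $\tau$ is known, $W(n)\to\infty$ is enough for consistency (Lemma A.2). If $\tau$ is unknown it is not enough, and the answer depends on

$$D=\theta\int_0^1p\log p\in(0,\infty],\qquad \kappa=\limsup_{n\to\infty}\frac{W(n)}{\log n}\in[0,\infty]. \tag{3}$$

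Informally, a window of length $n$ resolves about $n$ frequencies, so naming one of them takes $\log n$ units of information, while the data carry $DW(n)$ units. We show that this comparison is exact, and that no smoothness or knowledge of $p$ is needed to reach it.

Below, $\chi(x)=e^{2\pi\mathrm ix}$, and $C,c$ are positive constants whose values may change. *Consistent* means convergent in probability.

## 2. MAIN RESULTS

The first two theorems locate the threshold.

**Theorem 2.1.** *Let $\kappa>0$. There are estimators $\hat\tau_n$ and $\hat\lambda_n(s)$, depending only on $w$ and $X\cap[0,n]$, with the following property. For every locally integrable cyclic $\lambda$ with $\kappa D>1$,*

$$\hat\tau_n\to\tau\ \text{ a.s.},\qquad \hat\lambda_n(s)\to\lambda(s)\ \text{ a.s. and in every }L_q,\ 1\le q<\infty,$$

*at each continuity point $s$ of $\lambda$. Here $\hat\lambda_n(s)$ is the estimator (2), truncated above, with $T=\hat\tau_n$ and a data-driven subwindow.*

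No bounds on $\tau$ are needed, and $D=\infty$ and $\lambda(s)=0$ are allowed. Let $P_0$ denote the law of the Poisson process with the nonperiodic intensity $\theta w$ on the whole half-line.

**Theorem 2.2.** *Fix $\theta$ and $p$ with $D<\infty$ and $\kappa D<1$. Let $P_\tau$ be the law of $X$ on $[0,\infty)$ under (1).*

(i) *Every event of $P_0$-probability zero has $P_\tau$-probability zero for almost every $\tau$.*

(ii) *No estimator of $\tau$ is consistent on a set of periods of positive Lebesgue measure.*

(iii) *For any $s$ and any interval $I$ of periods, no estimator of $\lambda(s)$ is consistent for almost all of the intensities $\theta p(t/\tau+\varphi)$, $(\tau,\varphi)\in I\times[0,1]$.*

The next two theorems concern exposures of Omori type, meaning that

$$W(n)=\kappa\log n+O(1),\qquad 0<\kappa<\infty. \tag{4}$$

At the threshold itself, smoothness decides the answer.

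**Theorem 2.3.** *Assume (4), and consider the strictly positive cyclic intensities with $\kappa D=1$ that are Hölder continuous with exponent $\beta\in(0,1]$.*

(i) *If $\beta\ge1/2$, the conclusions of Theorem 2.1 hold for each of them, with the same estimators.*

(ii) *If $\beta<1/2$, no estimator of $\tau$, and no estimator of $\lambda(s)$, is consistent for all of them.*

As soon as the threshold is exceeded, the period can be found with almost full precision.

**Theorem 2.4.** *Assume (4). There is an estimator $\tilde\tau_n$ such that, whenever $\kappa D>1$, almost surely*

$$|\tilde\tau_n-\tau|\le n^{-1}\exp\big(3\sqrt{\log n}\big)\quad\text{for all large }n.$$

*Put $n'=n\exp(-4\sqrt{\log n})$, so that $W(n')\sim W(n)$. If also $k_n\to\infty$ and $k_n/W(n)\to0$, then at each continuity point $s$, for every $A>0$,*

$$\hat\lambda(s;\tilde\tau_n,n',k_n)-\hat\lambda(s;\tau,n',k_n)=o_P\big(W(n)^{-A}\big).$$

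The threshold is not a consequence of decay in time. It also occurs in the model of [13] when events are rare.

**Theorem 2.5.** *Let the exposure on $[0,n]$ be a known constant $w_n$, with $nw_n/\log n\to\kappa\in(0,\infty)$.*

(i) *There are estimators, not depending on $\lambda$, which for $\kappa D>1$ are consistent for $\tau$, and $L_q$-consistent for $\lambda(s)$ at each continuity point, for all $1\le q<\infty$.*

(ii) *If $\kappa D<1$ and $\tau$ is drawn from a bounded density with compact support in $(0,\infty)$, then the total variation distance between the law of the data and that of a homogeneous process of rate $\theta w_n$ on $[0,n]$ tends to zero.*

For example, if $w(t)=1/(1+t)$ and $p(x)=1+\cos2\pi x$, the critical value of $\theta$ is $1/(1-\log2)\approx3.26$. If $w(t)=(1+t)^{-b}$ with $0\le b<1$, then $\kappa=\infty$ and Theorem 2.1 applies to every nonconstant $\lambda$.

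Kernel estimators with an estimated period are studied in [8] and [9], also under assumptions on the period error. Estimators of the period or of several frequencies are given in [18], [7], [4] and [6]; see [14] for a recent account and for the white noise model. In these Poisson results the number of events is proportional to the length of the window, which is far above the threshold. To our knowledge, no sharp condition for consistency with an unknown period was available.

The closest results in spirit come from probability. As a function of the frequency, our likelihood ratio is a multiplicative chaos, and $\kappa D<1$ is an analogue of the Kahane–Peyrière condition [10]. Random products of dilated periodic functions appear in [2]. The link between chaos and absolute continuity is developed in the Gaussian case in [15], and related detection and recovery problems are treated in [1] and [12]. We borrow the truncated second moment method, as used for instance in [5], and the two-part code penalty of [3]. The counting argument in the Introduction is Shannon's, and perturbations with random signs are a standard device for lower bounds. The additional difficulties here are that all rationally related frequencies are correlated, that $p$ has no regularity, and that the estimator does not know $p$.

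**Remark 2.6.** The estimator of Theorem 2.1 is built to reach the threshold, and we make no claim about its efficiency. We treat $\kappa D=1$ only in the setting of Theorem 2.3, and we do not treat the case $\kappa=0$, $D=\infty$.

## 3. PROOF OF THEOREM 2.1

The estimator has two steps. A penalized likelihood search finds a frequency close to a rational multiple of $1/\tau$. A short initial part of the window then determines the multiple and the value $\lambda(s)$. The constants in Lemmas 3.1–3.3 do not depend on $w$.

For integers $d,L\ge1$, consider the 1-periodic trigonometric polynomials $f$ of degree at most $d$ such that

$$\int_0^1f=1,\qquad f\ge1/L,\qquad |f(x)-f(y)|\le L|x-y|^{1/2}. \tag{5}$$

Fix among them a maximal set $\mathcal F_{d,L}$ whose elements are at least $d^{-1/2}$ apart in the supremum norm. Each of these polynomials is then within $d^{-1/2}$ of $\mathcal F_{d,L}$. A bounded Hölder ball of exponent $1/2$ has $\varepsilon$-entropy $O(\varepsilon^{-2})$ [11], so

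$$\log|\mathcal F_{d,L}|\le C_L\,d. \tag{6}$$

For a frequency $\nu$, a time interval $\Delta$ and an integer $K\ge1$, define the score

$$S_K(\nu,\Delta)=\max_{d,L\le K}\ \max_{f\in\mathcal F_{d,L}}\Big\{\sum_{t\in X\cap\Delta}\log f(\nu t)-\log|\mathcal F_{d,L}|\Big\}.$$

Call $\nu$ *$(K,\delta)$-resonant* if $\|a\nu\tau\|<\delta$ for some integer $1\le a\le K$.

**Lemma 3.1.** *If $\nu$ is not $(K,\delta)$-resonant, then for all $x$,*

$$\mathbf P\big(S_K(\nu,(y,z])\ge x\big)\le K^2\exp\{2K\theta\tau\,w(y)/\delta-x\}.$$

**Proof:** We have

$$\mathbf E\prod_{t\in X\cap(y,z]}f(\nu t)=\exp\int_y^zw(t)\lambda(t)\big(f(\nu t)-1\big)\,dt.$$

The Fourier coefficients of $f$ have modulus at most 1. By (A.2), the integral is at most $2K\theta\tau w(y)/\delta$. Apply Markov's inequality and sum over $f$, $d$ and $L$. ∎

**Lemma 3.2.** *Let $0<D'<D$. There are $K_0$ and $c>0$ such that, if $K\ge K_0$, $m=W(z)-W(y)\ge K_0$ and $z|\nu-1/\tau|\le1/K_0$, then*

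$$\mathbf P\big(S_K(\nu,(y,z])<D'm\big)\le2e^{-cm}.$$

**Proof:** The Fejér means $p_N$ of $p$ are densities and converge to $p$ almost everywhere. By Fatou's lemma, for $0<\varepsilon<1$,

$$\liminf_N\int_0^1p\log\big((1-\varepsilon)p_N+\varepsilon\big)\ge\int_0^1p\log p+\log(1-\varepsilon).$$

So some strictly positive trigonometric polynomial density $f_0$ has $\theta\int p\log f_0>D'$. It satisfies (5) for some $L$. Taking $d$ large gives $f\in\mathcal F_{d,L}$ with $\theta\int p\log f>D'$.

For small $h_0$, the bounded function $g(x)=\min_{|h|\le h_0}\log f(x+h)$ also satisfies $\theta\int pg>D'$. If $K_0\ge\max(d,L,1/h_0)$, the score is at least

$$\sum_{t\in X\cap(y,z]}g(t/\tau)-\log|\mathcal F_{d,L}|.$$

By (A.1), the sum has mean $m\theta\int pg+O(1)$ and variance $O(m)$. Bernstein's inequality for Poisson sums gives the result, after enlarging $K_0$. ∎

We now describe the second step. Fix positive integers $k_r$ with $k_r/\log r\to\infty$ and $k_r/r\to0$. For an integer $r\ge1$ define $u_r$ by $W(u_r)=r$, so that $u_r\ge r$, and put

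$$\hat c_r(\omega)=r^{-1}\sum_{t\in X\cap[0,u_r]}\chi(\omega t).$$

Given $(r,K,\nu)$, *retain* those fractions $q$, with numerator and denominator in $\{1,\dots,K^3\}$, for which $|\hat c_r(q\nu)|>r^{-1/4}$. Let $q_0$ be the positive generator of the additive group they generate, or 1 if none is retained. The output of the second step is

$$T=\frac1{q_0\nu},\qquad V=\min\{r,\ \hat\lambda(s;T,u_r,k_r)\}. \tag{7}$$

**Lemma 3.3.** *Let $0<\varepsilon\le1$ and fix $s$. There are $K_0$ and events $\Omega_r$, with $\mathbf P(\Omega_r^c)=O(r^{-A})$ for every $A$, on which the following holds simultaneously for all $K,\delta,\nu$ satisfying*

$$K_0\le K\le r^3,\qquad W(K^4)\le\sqrt r,\qquad K^7u_r\delta\le r^{-2},\qquad 1/K\le\nu\le K. \tag{8}$$

*If $\nu$ is $(K,\delta)$-resonant, then $|\tau/T-1|\le\delta$. If moreover $\lambda$ is continuous at $s$, then $|V-\lambda(s)|\le\varepsilon$.*

**Proof:** Let $\Omega_r$ be the event on which:

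- $X([0,u_r])\le2\theta r$;
- $|\hat c_r(q'/\tau)-\mathbf E\hat c_r(q'/\tau)|\le r^{-1/4}/2$ for all positive fractions $q'$ with numerator and denominator at most $r^{18}$;
- $|\hat\lambda(s;\tau,u_r,k_r)-\lambda(s)|\le\varepsilon/2$, if $s$ is a continuity point.

By (A.1), Bernstein's inequality and Lemma A.2, $\mathbf P(\Omega_r^c)\le Cr^{36}e^{-c\sqrt r}+2e^{-ck_r}$ for large $r$. This is $O(r^{-A})$. Note that (8) forces $r$ to be large when $K_0$ is large.

Choose integers $1\le a\le K$ and $b$ with $|a\nu\tau-b|<\delta$. For large $K_0$, (8) gives $1\le b\le K^3$. Hence

$$\nu=(1+\zeta)\frac b{a\tau},\qquad|\zeta|\le\delta.$$

For a candidate fraction $q$, put $q'=qb/a$. Its numerator is at most $K^6$ and its denominator at most $K^4$. On $\Omega_r$,

$$|\hat c_r(q\nu)-\hat c_r(q'/\tau)|\le Cu_rK^6\delta\le Cr^{-2}.$$

Suppose that $q'$ is not an integer. Then $\|q'\|\ge K^{-4}$. Split $[0,u_r]$ at $K^4$, and use (A.1) on the first part and (A.2) on the second. Since $tw(t)\le W(t)$,

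$$r\,|\mathbf E\hat c_r(q'/\tau)|\le\theta W(K^4)+C+\theta\tau K^4w(K^4)\le C\sqrt r.$$

So $q$ is not retained.

If $q'=l$ is an integer, (A.1) gives $\mathbf E\hat c_r(l/\tau)=\theta\int_0^1p(x)\chi(lx)\,dx+O(1/r)$. Because $\tau$ is the least period, there is a finite set of positive integers $l$, with greatest common divisor 1, for which this integral is nonzero. For large $K_0$ the corresponding fractions $q=la/b$ are candidates and are retained.

Therefore $q_0=a/b$ and $\tau/T=1+\zeta$. Finally, by (A.3) and (8), the reciprocals of $\hat\lambda(s;T,u_r,k_r)$ and $\hat\lambda(s;\tau,u_r,k_r)$ differ by at most $C/r$, unless both estimators are zero. This gives the assertion about $V$. ∎

*Definition of the estimators.* For integers $j$ put

$$\sigma_j=\exp(j^{1/4}),\qquad\Delta_j=(\sigma_j,e^j],\qquad r_j=\lfloor W(\sigma_j^{1/8})\rfloor,\qquad\delta_j=\sigma_j^{-1/2}.$$

Discard the finitely many $j$ with $r_j=0$. Let $K_j$ be the largest integer $K\le\min(j,r_j^3)$ with $W(K^4)\le\sqrt{r_j}$. Then $r_j\to\infty$ and $K_j\to\infty$. Let

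$$G_j=(e^{-j}j^{-2}\mathbf Z)\cap[1/K_j,K_j],\qquad\text{so that}\quad|G_j|\le j^3e^j.$$

Say that there is an *alarm at $j$* if some $\nu\in G_j$ satisfies

$$S_{K_j}(\nu,\Delta_j)\ge x_j:=j+j^{1/3}+\sigma_j^{2/3}w(\sigma_j). \tag{9}$$

In that case, let $(T_j,V_j)$ be the output (7) for $r_j$, $K_j$ and the smallest such $\nu$. Set $(\hat\tau_n,\hat\lambda_n(s))=(T_J,V_J)$, where $J$ is the last alarm with $e^J\le n$. If there is none, take $(1,0)$.

*Infinitely many alarms imply convergence.* Let $F_j$ be the event that some $\nu\in G_j$ satisfies (9) without being $(K_j,\delta_j)$-resonant. For large $j$ we have $2j\theta\tau\sigma_j^{1/2}\le\sigma_j^{2/3}$, so Lemma 3.1 gives

$$\mathbf P(F_j)\le j^5\exp(-j^{1/3}). \tag{10}$$

Since $r_j\le u_{r_j}\le\sigma_j^{1/8}$, condition (8) holds for $r_j$, $K_j$, $\delta_j$ and all $\nu\in G_j$ once $j$ is large. By the Borel–Cantelli lemma, almost surely only finitely many of the events $F_j$ and $\Omega_r^c$ occur. If alarms occur infinitely often, then $J\to\infty$, and Lemma 3.3 yields the almost sure convergence.

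Taking $\varepsilon=1$ in that lemma also gives

$$\sup_n\hat\lambda_n(s)\le C+\sum_jr_j\mathbf I(F_j)+\sum_rr\,\mathbf I(\Omega_r^c).$$

By (10), the bound $r_j\le\exp(j^{1/4}/8)$ and Minkowski's inequality, the right side belongs to every $L_q$. Dominated convergence gives convergence in $L_q$.

*Alarms occur infinitely often.* There is a subsequence along which

$$W(e^j)/j\to\kappa\qquad\text{and}\qquad W(\sigma_j)=o\big(W(e^j)\big).$$

For $\kappa<\infty$ this follows from $W(\sigma_j)=O(j^{1/4})$. For $\kappa=\infty$ take the record times of $W(e^j)/j$, at which $W(\sigma_j)\le\lceil j^{1/4}\rceil W(e^j)/j$.

Choose $D'\in(1/\kappa,D)$. Along the subsequence, eventually

$$x_j\le j+j^{1/3}+W(\sigma_j)\le D'\big(W(e^j)-W(\sigma_j)\big).$$

For large $j$ the grid contains a point with $e^j|\nu-1/\tau|\le j^{-2}$. By Lemma 3.2, the probability of an alarm tends to 1 along the subsequence. Hence there are almost surely infinitely many alarms, and Theorem 2.1 is proved.

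## 4. PROOF OF THEOREM 2.2

We work with frequencies $\nu=1/\tau$ in a compact interval $I=[\nu_-,\nu_+]\subset(0,\infty)$. Choose $\eta>0$ with $\kappa D<1-3\eta$. Put $B_1=[0,e]$ and $B_j=(e^{j-1},e^j]$ for $j\ge2$.

Since $\kappa<\infty$, we have $W(e^j)\le Cj$ and $w(e^j)\le Cje^{-j}$. By (A.1), every 1-periodic $G\ge0$ satisfies

$$\int_{B_j}w(t)G(\nu t)\,dt\le v_j\int_0^1G,\qquad v_j=\int_{B_j}w+\frac{2w(\inf B_j)}{\nu_-}, \tag{11}$$

and

$$\sum_{i\le j}v_i\le W(e^j)+C\le Cj. \tag{12}$$

*Truncation of the shape.* Let

$$\alpha_j=\int_0^1(p-e^{\eta j})_+,\qquad p_j=\min(p,e^{\eta j})+\alpha_j.$$

Each $p_j$ is a density. Let $\tilde P_\nu$ be the Poisson law whose intensity on $B_j$ is $\theta w(t)p_j(\nu t)$. By (11) and (12), the $L_1(0,\infty)$ distance between the true and truncated intensities is at most

$$2\theta\sum_jv_j\alpha_j\le2\theta\int_0^1p(x)\sum_{j:\,e^{\eta j}<p(x)}v_j\ dx\le C\int_0^1p\log^+p<\infty.$$

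Also $p_j>0$ wherever $p>0$. Thus the law which uses the true intensity up to time $e^j$, and the truncated one afterwards, is absolutely continuous with respect to $\tilde P_\nu$. It converges in total variation to $P_{1/\nu}$ as $j\to\infty$. Hence $P_{1/\nu}\ll\tilde P_\nu$.

It therefore suffices, for (i), to prove $\int_I\tilde P_\nu\,d\nu\ll P_0$. We verify the conditions of Lemma A.4, with no auxiliary parameter and with $b_j=e^{(1-3\eta)j}$.

*Conditions (a) and (b).* Here

$$\rho_j(\nu,\nu')=\theta\int_{B_j}w(t)\big(p_j(\nu t)-1\big)\big(p_j(\nu't)-1\big)\,dt,$$

and $\int_0^1(p_j-1)^2\le\sup p_j\le2e^{\eta j}$. For $j\ge2$, Lemma A.3 gives

$$\iint_{I^2}\rho_j^2\le Ce^jw(e^{j-1})^2e^{2\eta j}\le Cj^2e^{-(1-2\eta)j}.$$

Take $E_1=I^2$ and $E_j=\{|\rho_j|>j^{-2}\}$ for $j\ge2$. Then $|E_j|\le Cj^6e^{-(1-2\eta)j}$, so $\sum b_j|E_j|<\infty$.

*Condition (c).* Under $\tilde P_\nu$, the log-likelihood ratio on $[0,e^j]$ is $\log Z_j=Y_1+\dots+Y_j$, where the contributions $Y_i$ of the blocks are independent. Apply (11) to $p_i\log p_i-p_i+1\ge0$ and to $p_i\log^2p_i$. This gives

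$$\mathbf EY_i\le\theta v_i\int_0^1p_i\log p_i,\qquad \mathrm{Var}\,Y_i\le\theta v_i\int_0^1p_i\log^2p_i.$$

By dominated convergence, $\int p_i\log p_i\to\int p\log p$. So (12) yields $\limsup j^{-1}\mathbf E\log Z_j\le\kappa D$.

Put $\ell=\log(p+2)$. Then

$$p_i\log^2p_i\le C(p+1)\min(\ell,i)^2. \tag{13}$$

Summing over dyadic ranges of $i$ and using (12), we get $\sum_iv_i\min(\ell,i)^2/i^2\le C\ell$. Consequently

$$\sum_i\frac{\mathrm{Var}\,Y_i}{i^2}\le C\int_0^1(p+1)\log(p+2)<\infty.$$

Kolmogorov's strong law gives $\limsup j^{-1}\log Z_j\le\kappa D<1-3\eta$ almost surely. This is condition (c), and (i) follows.

For (ii), suppose that an estimator is consistent on a set of periods of positive measure. Apply Lemma A.5 to Lebesgue measure on a compact subset of positive measure. It says that $\tau$ is almost everywhere constant there, which is absurd.

For (iii), note that (i) holds for each translate of $p$, with the same $P_0$. So the mixture over $(\tau,\varphi)$ is absolutely continuous with respect to $P_0$. Lemma A.5 would force $p(s/\tau+\varphi)$ to be almost everywhere constant, which it is not. Theorem 2.2 is proved.

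## 5. PROOF OF THEOREM 2.3

Under (4) we have $\int_{B_j}w\le C$, and $tw(t)\le2\big(W(t)-W(t/2)\big)\le C$.

*Part (i).* By Section 3, it suffices to show that there are infinitely many alarms. The alarm at $j$ depends only on $X\cap(\sigma_j,e^j]$, so this is a tail event. By the zero–one law it is enough to bound the probability of an alarm away from zero for large $j$.

Now $r_j\asymp j^{1/4}$, $K_j\asymp j^{3/4}$ and $x_j=j+o(\sqrt j)$. The shape $p$ is Hölder continuous with exponent $1/2$. So its Fejér mean of degree $d=\lceil\sqrt j\rceil$ satisfies (5) with a fixed $L$, and is uniformly within $Cd^{-1/2}$ of $p$. Hence some $f\in\mathcal F_{d,L}$ satisfies $\|f-p\|_\infty\le Cj^{-1/4}$, and

$$\int_0^1p\log(p/f)\le\int_0^1(p-f)^2/f\le Cj^{-1/2}.$$

Let $U_j=\sum_{t\in X\cap\Delta_j}\log f(t/\tau)$. We have $W(e^j)-W(\sigma_j)=\kappa j+O(j^{1/4})$ and $\kappa D=1$. By (A.1),

$$\mathbf EU_j\ge j-C\sqrt j,\qquad\mathrm{Var}\,U_j\sim\kappa\theta j\int_0^1p\log^2p.$$

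The last integral is positive and the summands are uniformly bounded, so $U_j$ is asymptotically normal.

By (5), replacing $1/\tau$ by the nearest grid point changes $U_j$ by at most $L^2j^{-1}X([0,e^j])=O_P(1)$. By (6), the penalty is $O(\sqrt j)$. Thus the probability of (9) is bounded away from zero, and (i) follows.

*Part (ii).* Divide $[0,1)$ into consecutive intervals of lengths $1/(l(l+1))$, $l\ge1$. Divide the $l$-th interval into $2^{l-1}$ equal *cells*, of length $h_l=2^{1-l}/(l(l+1))$. On a cell $[x_0,x_0+h_l)$ put

$$p_\xi(x)=1\pm\tfrac12h_l^\beta\sin\big(2\pi(x-x_0)/h_l\big),$$

where $\xi$ is the collection of signs. Let $\Pi$ make the signs independent and symmetric.

The functions $p_\xi$ are densities with values in $[1/2,3/2]$ and a common $\beta$-Hölder constant. Each has a unique maximum in $[0,1)$, and hence least period 1. Changing a sign reflects the graph within a cell, so $\int p_\xi\log p_\xi$ does not depend on $\xi$. Choose $\theta$ so that $\kappa D=1$.

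Fix $\gamma$ with $1/2<\gamma<1/(2\beta+1)$. We apply Lemma A.4 to $g_{\nu,\xi}(t)=p_\xi(\nu t)$, with $b_j=\exp(j-j^\gamma)$.

*Conditions (a) and (b).* Put $d_j=\lceil j^{2/\beta}\rceil$. Let $E_j$ consist of the pairs $(\nu,\nu')\in I^2$ such that

$$\|a\nu'/\nu\|<j^2d_je^{-j}\quad\text{for some }1\le a\le d_j.$$

Then $|E_j|\le Cj^2d_j^2e^{-j}$, which gives (b).

In the integral defining $\rho_j$, replace $p_{\xi'}$ by its Fejér mean of degree $d_j$. The error is at most $Cd_j^{-\beta}\le Cj^{-2}$. Off $E_j$, each of the remaining $2d_j$ Fourier terms is at most $C/(j^2d_j)$ in modulus, by (A.2). This proves (a), uniformly in $\xi$ and $\xi'$.

*Condition (c).* Fix $\nu$ and $\xi$, and work under $P_{\nu,\xi}$. By (A.1), $\log Z_j(\nu,\xi)$ has mean $j+O(1)$. Bernstein's inequality and the Borel–Cantelli lemma give

$$\log Z_j(\nu,\xi)\le j+j^\gamma\quad\text{eventually, almost surely.} \tag{14}$$

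Next, $\mathcal A_j=\mathbf E\big(\bar Z_j(\nu)/Z_j(\nu,\xi)\big)^{1/2}$ is the Hellinger affinity between $P_{\nu,\xi}$ and $\bar P_\nu$ on $[0,e^j]$. Let $l$ be the largest integer with $h_l\ge j^{-1/(2\beta+1)}$. Since $h_{l+1}\ge h_l/6$ and $l=O(\log j)$, the number of cells at level $l$ is at least $cj^{1/(2\beta+1)}/\log^2j$.

Keep only the points $t\le e^j$ for which $\nu t$ modulo 1 lies in one of these cells. This can only increase the affinity, and both laws become products over the cells.

For one cell, let $Q_+$ and $Q_-$ be the laws corresponding to the two signs. Use $|\sqrt{1+z}-\sqrt{1-z}|\ge|z|$ and (A.1). For large $j$, the squared Hellinger distance between the two intensities is at least $cjh_l^{2\beta+1}\ge c$. So the total variation distance between $Q_+$ and $Q_-$ is bounded away from zero. Hence the affinity between either of them and $(Q_++Q_-)/2$ is at most $1-c$. It follows that

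$$\mathcal A_j\le\exp\big(-cj^{1/(2\beta+1)}/\log^2j\big).$$

By Markov's inequality and the Borel–Cantelli lemma, eventually $\bar Z_j(\nu)\le\exp(-2j^\gamma)Z_j(\nu,\xi)$. Together with (14), this proves (c).

Thus the mixture over $(\nu,\xi)$ is absolutely continuous with respect to $P_0$. The same proof works after translating all shapes by $\varphi$, so the mixture over $(\nu,\xi,\varphi)$ is also absolutely continuous. Neither $1/\nu$ nor $\theta p_\xi(\nu s+\varphi)$ is almost everywhere constant. Lemma A.5 now gives (ii), and Theorem 2.3 is proved.

## 6. PROOF OF THEOREM 2.4

Fix $D'\in(1/\kappa,D)$. Under (4), the bound of Lemma 3.2 for the windows $\Delta_j$ is summable in $j$. So, almost surely, there is an alarm at every large $j$, and $|1/T_j-1/\tau|\le\delta_j/\tau$.

Let $\tilde\nu_j$ be the smallest $\nu\in G_j$ such that $|\nu-1/T_j|\le\sigma_j^{-1/3}$ and

$$S_{K_j}(\nu,(e^i,e^j])\ge j-i+j^{1/3}\quad\text{for all integers }0\le i\le j-\sqrt j. \tag{15}$$

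If there is no alarm at $j$, or no such $\nu$, put $\tilde\nu_j=1$. Set $\tilde\tau_n=1/\tilde\nu_{\lfloor\log n\rfloor}$.

For large $j$, the right side of (15) is at most $D'(W(e^j)-W(e^i))$. By Lemma 3.2, the grid point nearest to $1/\tau$ fails (15) with probability at most $2je^{-c\sqrt j}$. Hence the set defining $\tilde\nu_j$ is eventually nonempty.

Now consider a grid point whose error $\varepsilon=|\nu-1/\tau|$ satisfies

$$e^{-j+2\sqrt j}\le\varepsilon\le2\sigma_j^{-1/3}.$$

For large $j$ and $1\le a\le K_j$ we have $\|a\nu\tau\|=a\varepsilon\tau\ge\varepsilon\tau$. Put $i=\lceil\log(j/\varepsilon)\rceil$, so that $0\le i\le j-\sqrt j$. Since $K_jw(e^i)/\varepsilon\le C$, Lemma 3.1 shows that $\nu$ satisfies (15) with probability at most

$$Cj^2\exp\big(-(j-i)-j^{1/3}\big).$$

At most $Cj^3e^{j-i}$ grid points have a given value of $i$. So the probability that any such point satisfies (15) is at most $Cj^6\exp(-j^{1/3})$, which is summable.

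Therefore $|\tilde\nu_j-1/\tau|\le e^{-j+2\sqrt j}$ eventually, which gives the first assertion. By (A.3), the reciprocals of the two nearest neighbor estimators differ by $O\big(\log n\,\exp(-\sqrt{\log n})\big)$, unless both estimators are zero. The one using $\tau$ is bounded in probability, by Lemma A.2. This gives the second assertion and proves Theorem 2.4.

## 7. PROOF OF THEOREM 2.5

*Part (i).* Use Lemmas 3.1–3.3 with $w\equiv w_n$ and

$$j=\lceil\log n\rceil,\qquad K=r=\lfloor j^{1/40}\rfloor,\qquad\delta=w_nr^{-10}.$$

Search the grid $(e^{-j}j^{-2}\mathbf Z)\cap[1/K,K]$ for the smallest $\nu$ with $S_K(\nu,(0,n])\ge j+j^{1/3}$, and report (7). If there is no such $\nu$, report $(1,0)$.

Since $u_r=r/w_n$, we have $u_r\le n$ and (8) holds for large $n$. By Lemma 3.2, the search fails with probability at most $2e^{-cj}$. By Lemma 3.1, it returns a frequency that is not $(K,\delta)$-resonant with probability at most $j^5\exp(2\theta\tau r^{11}-j^{1/3})$. Both bounds are $O(r^{-A})$ for every $A$. Lemma 3.3 and the bound $V\le r$ give (i).

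*Part (ii).* Let $\pi$ be the law of the frequency. It has a bounded density on a compact interval $I\subset(0,\infty)$. Choose $\eta>0$ with $\kappa D<1-3\eta$, and put

$$\alpha=\int_0^1(p-n^\eta)_+,\qquad\tilde p=\min(p,n^\eta)+\alpha.$$

Since $D<\infty$, we have $\alpha=o(1/\log n)$. Replacing $p$ by $\tilde p$ changes the law of the data by at most $Cnw_n\alpha=o(1)$ in total variation.

Let $Z(\nu)$ be the likelihood ratio of the modified law with respect to the homogeneous one, and let $\mathbf E_0$ denote expectation under the latter. Under the modified law, $\log Z(\nu)$ has mean $(\kappa D+o(1))\log n$. Its variance is at most $C\log n\int\tilde p\log^2\tilde p$, which is $o(\log^2n)$ by the analogue of (13) and dominated convergence. Both estimates are uniform on $I$. So, by Chebyshev's inequality,

$$Y=\int Z(\nu)\,\mathbf I\big(Z(\nu)\le n^{1-3\eta}\big)\,\pi(d\nu)\qquad\text{satisfies}\qquad\mathbf E_0Y\to1.$$

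We have $\mathbf E_0Z(\nu)Z(\nu')=e^{\rho}$, where

$$\rho=\theta w_n\int_0^n\big(\tilde p(\nu t)-1\big)\big(\tilde p(\nu't)-1\big)\,dt.$$

Apply Cauchy–Schwarz on $[0,1]$ and Lemma A.3 on the intervals $[e^i,e^{i+1}]\cap[0,n]$, $i\ge0$. The triangle inequality in $L_2(I^2)$ gives

$$\iint_{I^2}\rho^2\le Cw_n^2n^{1+2\eta}\le Cn^{-1+2\eta}\log^2n.$$

Separating the pairs with $|\rho|>1/\log n$, we obtain

$$\mathbf E_0Y^2\le e^{1/\log n}+Cn^{1-3\eta}\,n^{-1+2\eta}\log^4n\to1.$$

Thus $\mathbf E_0|Y-1|\to0$. The mixture density $\int Z\,d\pi$ is at least $Y$ and has mean 1, so it also tends to 1 in $L_1$. Theorem 2.5 is proved.

## APPENDIX

**Lemma A.1.** *Let $g$ be a locally integrable complex function with period $T$ and mean $\bar g$. For $0\le y<z<\infty$ and real $\omega$,*

$$\Big|\int_y^zwg-\bar g\,\big(W(z)-W(y)\big)\Big|\le2w(y)\int_0^T|g|, \tag{A.1}$$

$$\Big|\int_y^zw(t)g(t)\chi(\omega t)\,dt\Big|\le\frac{w(y)}{\|\omega T\|}\int_0^T|g|. \tag{A.2}$$

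**Proof:** On $[y,z]$, the function $w$ is a mixture, with total mass $w(y)$, of indicators of intervals starting at $y$. So it suffices to treat $w\equiv1$. In (A.1), complete periods contribute nothing. In (A.2), they give a geometric sum of modulus at most $(2\|\omega T\|)^{-1}\int_0^T|g|$. The incomplete period contributes at most $\int_0^T|g|$, and $2\|\omega T\|\le1$. ∎

The second assertion of the next lemma plays the role of Lemma 4.1 in [13].

**Lemma A.2.** *Let $\lambda$ be continuous at $s$ and let $\varepsilon>0$. There is $c>0$, not depending on $w$, such that*

$$\mathbf P\big(|\hat\lambda(s;\tau,u,k)-\lambda(s)|>\varepsilon\big)\le2e^{-ck}\qquad\text{whenever }k/W(u)\le c.$$

*Moreover, if $X([0,u])\ge k$, then for every $T>0$,*

$$\Big|\frac1{\hat\lambda(s;T,u,k)}-\frac1{\hat\lambda(s;\tau,u,k)}\Big|\le2W(u)(u+|s|)\Big|\frac1T-\frac1\tau\Big|. \tag{A.3}$$

**Proof:** For $v>0$, we have $\hat\lambda(s;\tau,u,k)\ge v$ exactly when at least $k$ points of $X\cap[0,u]$ satisfy $\|(t-s)/\tau\|\le k/(2vW(u))$. By (A.1), the number of such points is Poisson with mean $(k/v)(\lambda(s)+o(1))$ as $k/W(u)\to0$. Apply Chernoff's bounds with $v=\lambda(s)+\varepsilon$ and, if it is positive, with $v=\lambda(s)-\varepsilon$.

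Replacing $\tau$ by $T$ changes each distance, and hence each order statistic of the distances, by at most $(u+|s|)|1/T-1/\tau|$. This gives (A.3). ∎

The next lemma controls all resonances at once, without any regularity of the shape.

**Lemma A.3.** *Let $I=[\nu_-,\nu_+]\subset(0,\infty)$ and $y\ge1$. Let $g$ be real, 1-periodic and square integrable on $[0,1]$, with mean zero. If $v$ is measurable and $0\le v\le v_0$, then*

$$\iint_{I^2}\Big(\int_y^{ey}v(t)g(\nu t)g(\nu't)\,dt\Big)^2d\nu\,d\nu'\le C_I\,v_0^2\,y\,\|g\|_2^4.$$

**Proof:** Let $\mathcal K:L_2[y,ey]\to L_2(I)$ have kernel $g(\nu t)$. The left side is

$$\|\mathcal Kv\mathcal K^*\|_{HS}^2\le v_0^2\,\|\mathcal K\|^2\,\|\mathcal K\|_{HS}^2,$$

and $\|\mathcal K\|_{HS}^2\le C_Iy\|g\|_2^2$. It remains to show that $\|\mathcal K\|\le C_I\|g\|_2$.

Apply the unitary substitution $h(t)\mapsto e^{x/2}h(e^x)$ in both spaces. Up to a reflection, $\mathcal K$ becomes a restriction of convolution with

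$$e^{x/2}g(e^x)\,\mathbf I(\nu_-y\le e^x\le e\nu_+y).$$

By Plancherel's theorem,

$$\|\mathcal K\|\le\sup_{\omega\in\mathbf R}\Big|\int_{\nu_-y}^{e\nu_+y}g(x)\,x^{-1/2+\mathrm i\omega}\,dx\Big|.$$

Expand $g(x)=\sum_{a\ne0}c_a\chi(ax)$ in $L_2$. The $a$-th integral has amplitude $x^{-1/2}$ and phase $\phi(x)=2\pi ax+\omega\log x$, and $\phi'$ is monotone. We use van der Corput's estimates ([16], Chapter VIII, Section 1.2). For a positive monotone amplitude bounded by $M$, they bound the integral by $CM/\min|\phi'|$ when $\phi'$ is monotone, and by $CM/\min|\phi''|^{1/2}$.

If $|\omega|/x\notin[\pi|a|,4\pi|a|]$ throughout the interval, then $|\phi'|\ge\pi|a|$, and the integral is at most $C_I/|a|$ in modulus.

Otherwise $c_I|\omega|/y\le|a|\le C_I|\omega|/y$. Then $|\phi''|\ge c_I|a|/y$, and the integral is at most $C_I|a|^{-1/2}$ in modulus. The sum of $1/|a|$ over this second range is at most $C_I$.

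Cauchy–Schwarz bounds the total contribution of each range by $C_I\|g\|_2$. ∎

For the next lemma, let $(\Xi,\Pi)$ be a probability space. Let $g_{\nu,\xi}(t)\ge0$, for $\nu\in I$ and $\xi\in\Xi$, be jointly measurable and uniformly bounded for $t$ in bounded sets. Let $P_{\nu,\xi}$ be the Poisson law with intensity $\theta wg_{\nu,\xi}$, and let $Z_j(\nu,\xi)$ be its density with respect to $P_0$ on $[0,e^j]$. Write $\bar P_\nu$ and $\bar Z_j(\nu)$ for the $\Pi$-averages. With $B_j$ as in Section 4, put

$$\rho_j=\theta\int_{B_j}w\,(g_{\nu,\xi}-1)(g_{\nu',\xi'}-1).$$

**Lemma A.4.** *Suppose that there are Borel sets $E_j\subset I^2$ and numbers $b_j\ge1$ such that:*

(a) *$|\rho_j|\le Cj^{-2}$ for all $(\nu,\nu')\notin E_j$ and all $\xi,\xi'$;*

(b) *$\sum_jb_j|E_j|<\infty$, where $|E_j|$ is Lebesgue measure;*

(c) *for each $\nu\in I$, $\sup_j\bar Z_j(\nu)/b_j<\infty$ almost surely under $\bar P_\nu$.*

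*Then $\int_I\bar P_\nu\,d\nu\ll P_0$.*

**Proof:** For $M\ge1$ put

$$A_{\nu,m}=\{\bar Z_j(\nu)\le Mb_j\text{ for all }j\le m\},\qquad Y_m=\int_I\bar Z_m(\nu)\,\mathbf I(A_{\nu,m})\,d\nu.$$

Given $(\nu,\nu')$, let $J$ be the largest $j\le m$ with $(\nu,\nu')\in E_j$. If there is none, take $J=0$, with $\bar Z_0=b_0=1$.

Under $P_0$ the blocks are independent, and the product of the two likelihood ratios on $B_j$ has mean $e^{\rho_j}$. By (a), the conditional expectation of $\bar Z_m(\nu)\bar Z_m(\nu')$ given the first $J$ blocks is at most $C\bar Z_J(\nu)\bar Z_J(\nu')$. Keeping only the constraint $\bar Z_J(\nu)\le Mb_J$, we obtain

$$\mathbf E_0\,\bar Z_m(\nu)\bar Z_m(\nu')\,\mathbf I(A_{\nu,m}\cap A_{\nu',m})\le CMb_J.$$

By (b), $\sup_m\mathbf E_0Y_m^2\le CM$. So every event $F$ determined by a bounded window satisfies

$$\int_I\bar P_\nu(F)\,d\nu\le\big(CMP_0(F)\big)^{1/2}+\int_I\bar P_\nu\Big(\sup_j\bar Z_j(\nu)/b_j>M\Big)d\nu.$$

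The monotone class theorem extends this to all events. If $P_0(F)=0$, let $M\to\infty$ and use (c). ∎

**Lemma A.5.** *Let $(P_\zeta)$ be a measurable family of Poisson laws on $[0,\infty)$ with locally integrable intensities. Let $Q$ be a finite measure with $\int P_\zeta\,Q(d\zeta)\ll P_0$. If statistics $H_n$ converge in $P_\zeta$-probability to a measurable function $\psi(\zeta)$ for $Q$-almost every $\zeta$, then $\psi$ is $Q$-almost everywhere constant.*

**Proof:** The convergence holds in measure under $Q(d\zeta)P_\zeta(dX)$. Passing to a subsequence gives a measurable $H$ such that $H(X)=\psi(\zeta)$, $P_\zeta$-almost surely, for $Q$-almost every $\zeta$.

Under $P_\zeta$, the law of $X\cap(m,\infty)$ is that of $X$ conditioned on $X([0,m])=0$, an event of positive probability. Hence

$$H^*(X)=\limsup_{m\to\infty}H\big(X\cap(m,\infty)\big),$$

with $m$ running through the integers, also equals $\psi(\zeta)$ almost surely. But $H^*$ is tail measurable. By Kolmogorov's zero–one law it is $P_0$-almost surely constant, and so it is almost surely constant under the mixture. ∎
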